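\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Esc}{\mathsf{Escape}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The exact exponent of deterministic complexity\\ for nonconvex minimization with inexact evaluations}
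\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the search for an $(\epsg,\epsH)$-approximate second-order point when gradients are known to within $\delta_g$, Hessians to within $\delta_H$, and function values not at all.
Li and Wright showed that polynomially many evaluations suffice if negative curvature steps are given random signs.
We determine the cost of doing without randomness.
Let $M$ be the Lipschitz constant of the Hessian and let $\kappa=M\delta_g/\epsH^2$.
If $2m\delta_H<\epsH<2(m+1)\delta_H$ for an integer $m\ge1$, the dimension-free deterministic complexity is $\exp(\tilde\Theta(\kappa^{2/m}))$, up to a factor linear in the initial gap.
The exponent is therefore a staircase function of the Hessian accuracy, with a jump at every even value of $\epsH/\delta_H$.
The upper bound comes from $m$ nested tree searches, and the matching lower bound holds for all deterministic algorithms.
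With a smaller exponent, the lower bound already holds in dimension $O(\kappa)$.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a smooth nonconvex function. A point $x$ is an \emph{$(\epsg,\epsH)$-approximate second-order point} of $f$ if
\begin{equation}\label{eq:goal}
\|\nabla f(x)\|\le\epsg,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsH .
\end{equation}
We ask how many evaluations are needed to find one when gradients carry an error $\delta_g$, Hessians carry an error $\delta_H$, and values of $f$ are unavailable.

The difficulty lies in the sign of a negative curvature step. If the Hessian is $M$-Lipschitz, such a step has length about $\epsH/M$ and gains about $\epsH^3/M^2$. Its linear term is uncertain by $\delta_g\epsH/M$. Two ratios govern the problem:
\begin{equation}\label{eq:ratios}
\kappa:=\frac{M\delta_g}{\epsH^2},\qquad \gamma:=\frac{\epsH}{2\delta_H}.
\end{equation}
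The first compares the uncertainty with the gain. When it is small, the approximate gradient reveals a safe sign. Li and Wright~\cite{LW23} allow $\kappa$ to be large by drawing the sign at random, which cancels the linear term in expectation. This is how they decouple $\epsg$ from $\epsH$. Their work raises the question of what the decoupling costs a deterministic method, and how far better Hessians can reduce that cost.

We answer this question for every noninteger $\gamma>1$. The optimal number $\Ndet$ of deterministic queries satisfies $\log\Ndet=\tilde\Theta(\kappa^{2/\lfloor\gamma\rfloor})$:
\[
\begin{array}{c|ccccc}
\epsH/\delta_H & (2,4)&(4,6)&(6,8)&(8,10)&\cdots\\ \hline
\log\Ndet & \kappa^2&\kappa&\kappa^{2/3}&\kappa^{1/2}&\cdots
\end{array}
\]
The randomized complexity is polynomial throughout this range.

The staircase arises as follows. Trying all signs for $\beta^2$ steps increases the length scale by a factor $\beta$ and costs $\exp(\tilde O(\beta^2))$ queries. A winner can be selected by integrating approximate Hessians and then used as a single step at the next scale. Each such selection uses up $2\delta_H$ of the curvature tolerance, and so does the stopping test. After the scale has grown by a factor $\kappa$, approximate gradients can make the selection at no loss of curvature. There is thus room for $m=\lfloor\gamma\rfloor$ searches, with $\beta^m\approx\kappa$. Most of our work goes into proving that no deterministic method has a better exponent.

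Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:compare} compares them with~\cite{LW23} and treats relative gradient errors.

\subsection{Prior Work}

\paragraph{Inexact derivatives.}
With exact derivatives, cubic regularization~\cite{NP06} achieves~\eqref{eq:goal} deterministically in polynomially many iterations. Inexact Hessians alone do not change this~\cite{XRM20}. The function-free methods of~\cite{YXR21,Zhu25} also allow inexact gradients, from which they read the sign of the step. They work in the regime $\kappa=O(1)$. The method of~\cite{BBD26} finds the sign by comparing function values. A survey of noisy oracles is given in~\cite{BCS26}.

\paragraph{Random signs.}
Randomly oriented negative curvature steps appear in stochastic optimization in~\cite{All18,CR19,ACD20}. The closest work to ours is~\cite{LW23}, which uses them under general inexactness and needs $O(\max\{\epsg^{-2},\epsH^{-3}\})$ iterations in expectation. None of these papers determines the deterministic complexity for large $\kappa$.

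\paragraph{The price of determinism.}
For first-order points with exact derivatives in high dimension, deterministic methods match the randomized lower bounds of~\cite{CDHS20}. Randomness gives a polynomial gain in one dimension~\cite{CBS23}. It also avoids a cost of order $d$ when Hessians are accessed through products~\cite[Section~9.2]{DJSB26}. For nonsmooth functions, a deterministic lower bound linear in $d$~\cite{JKL23} has been improved to an exponential one~\cite{Kor26}. See~\cite{GS26} for second-order notions without a Lipschitz Hessian. Our functions have Lipschitz Hessians and the oracle returns a full matrix, so the hardness has a different source.

\paragraph{Techniques.}
We use a resisting oracle~\cite{NY83} and the perceptron argument~\cite{Nov62}. The hard functions draw on Lasry--Lions regularization~\cite{LL86}, Gaussian smoothing of maxima~\cite{ALST14}, the oscillating embeddings of Nash~\cite{Nas54}, and partitions of unity from Lipschitz extension theory~\cite{JLS86}. Section~\ref{sec:dim} combines random ball carving~\cite{Bar96} with the device of turning a mistake bound into a small family of predictors~\cite{BPS09,ABD21}.

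\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $D^k$ for the $k$th derivative, and $B(x,r)$ for a closed ball. A bound on a function holds at all points unless a point is specified. The semidefinite order is $\preceq$, and all projectors are orthogonal. In a relation between symmetric matrices, $O(\eta)$ denotes a symmetric matrix of norm $O(\eta)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log\kappa$ and constants depending on $\gamma$.

\section{Assumptions and main results}\label{sec:main}

\begin{assump}\label{as:f}
The function $f$ is twice differentiable, $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $M$-Lipschitz, and the starting point satisfies $f(x_0)-\inf f\le\Delta$.
\end{assump}

\begin{assump}\label{as:oracle}
A query at $x$ returns a vector $g(x)$ and a symmetric matrix $H(x)$ with
\[
\|g(x)-\nabla f(x)\|\le\delta_g,\qquad \|H(x)-\nabla^2f(x)\|\le\delta_H .
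\]
\end{assump}

An \emph{instance} is a triple $(f,g,H)$ satisfying both assumptions. An algorithm knows all the parameters. It may query any points, compute without limit between queries, and output any point. Let $\Ndet$ be the least number such that, in every dimension, some deterministic algorithm achieves~\eqref{eq:goal} on all instances within $\Ndet$ queries. Recall $\kappa$ and $\gamma$ from~\eqref{eq:ratios}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $m\ge1$ be an integer and let $\gamma>m$. There is $C=C(m,\gamma)$ such that, if $\kappa\ge C$ and $\epsg\ge15\delta_g$, then
\[
\Ndet\le\Big(1+\frac{\epsH\Delta}{\delta_g^2}\Big)\exp\big(C\kappa^{2/m}\log\kappa\big).
\]
\end{theorem}

We say that an instance \emph{defeats} an algorithm if $\lambda_{\min}(\nabla^2f)<-\epsH$ at every query and at the output. The algorithm then fails for every value of $\epsg$.

\begin{theorem}[Lower bound]\label{thm:lower}
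Let $m\ge1$ be an integer and let $\gamma<m+1$. There is $C=C(m,\gamma)$ such that the following hold if $\kappa\ge C$, $L\ge C\epsH$, and $\Delta\ge\delta_g^2/\epsH$.
\begin{enumerate}
\item[(a)] In a suitable dimension, every deterministic algorithm making at most $\exp(\kappa^{2/m}/\log^{29}\kappa)$ queries is defeated by some instance.
\item[(b)] In every dimension $d\ge C$, the same is true for at most $\exp(\min\{d,\kappa\}^{1/(16(m+1))})$ queries.
\end{enumerate}
\end{theorem}

Taking $m=\lfloor\gamma\rfloor$ in both theorems gives the main result.

\begin{cor}[Exact exponent]\label{cor:main}
Fix a noninteger $\gamma>1$. Suppose that the conditions of both theorems hold with $m=\lfloor\gamma\rfloor$, and that $\epsH\Delta/\delta_g^2$ is at most a fixed power of $\kappa$. Then
\[
\log\Ndet=\tilde\Theta\big(\kappa^{2/\lfloor\gamma\rfloor}\big).
\]
In particular, fix $L,M,\Delta$ and let $\epsg=15\delta_g=\epsilon$ and $\epsH=\epsilon^{2/3}$. Then $\log\Ndet=\tilde\Theta(\epsilon^{-2/(3\lfloor\gamma\rfloor)})$ as $\epsilon\to0$.
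\end{cor}

\begin{remark}[Randomized algorithms]\label{rem:rand}
The method of~\cite{LW23} works for all $\gamma>1$ and $\epsg\ge4\delta_g$ after its constants are adjusted. If $\|g\|>\frac34\epsg$, the step $-g/L$ gains at least $\|g\|^2/(6L)$. Otherwise, stop if $\lambda_{\min}(H)\ge-\epsH+\delta_H$. If neither case applies, move a distance $2(\epsH-2\delta_H)/M$ along a minimum eigenvector of $H$, with a random sign. This gains at least $2(\epsH-2\delta_H)^3/(3M^2)$ in expectation. The supermartingale argument of~\cite{LW23} gives $O(1+L\Delta\epsg^{-2}+M^2\Delta\epsH^{-3})$ expected queries for fixed $\gamma$. In the example of Corollary~\ref{cor:main}, this is $O(\epsilon^{-2})$.
\end{remark}

\begin{remark}[Random bits]
Suppose that an algorithm uses at most $r$ random bits and $n$ queries, and succeeds with positive probability on every instance. Running all seeds and querying all outputs gives a deterministic algorithm that is never defeated. Under the conditions of Theorem~\ref{thm:lower}(a), we therefore have $2^r(n+1)>\exp(\kappa^{2/m}/\log^{29}\kappa)$.
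\end{remark}

\section{A deterministic algorithm with nested searches}\label{sec:upper}

We first define the algorithm and then prove Theorem~\ref{thm:upper}. Constants in this section depend only on $m$ and $\gamma$.

\subsection{Algorithm and Parameters}

Set
\[
\nu=\frac{\epsH-2m\delta_H}{4m},\quad \mu=\delta_H+\nu,\quad
\theta_\ell=\nu+2(m-1-\ell)(\mu+\nu),\quad
\beta=\Big(\frac{12M\delta_g}{\nu^2}\Big)^{1/m},\quad R_\ell=\frac{\nu\beta^\ell}{M}.
\]
These choices give $\beta=\Theta(\kappa^{1/m})$ and
\begin{equation}\label{eq:budget}
\theta_{m-1}=\nu,\qquad \theta_0+2\mu+\nu=\epsH,\qquad \nu R_m=12\delta_g .
\end{equation}
We take $\kappa$ large enough that $\beta\ge24\epsH/\nu$. In particular, $\beta\ge4$.

Define the Taylor remainder
\[
T(x,s)=f(x+s)-f(x)-\nabla f(x)^Ts=\int_0^1(1-t)\,s^T\nabla^2f(x+ts)s\,dt .
\]
Divide the segment from $x$ to $x+s$ into $\lceil\|s\|/R_0\rceil$ equal pieces and query their midpoints. On each piece, the returned matrix is within $\delta_H+MR_0=\mu$ of $\nabla^2f$. Integrating these matrices gives estimates $\Gamma(x,s)$ and $\hat T(x,s)$ with
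\begin{equation}\label{eq:quadH}
\|\Gamma(x,s)-(\nabla f(x+s)-\nabla f(x))\|\le\mu\|s\|,\qquad |\hat T(x,s)-T(x,s)|\le\tfrac\mu2\|s\|^2 .
\end{equation}
With exact gradients, the midpoint rule has error at most $Mh^3/24$ on a piece of length $h$. Applying it to $g$ gives an estimate $V(x,s)$ with
\begin{equation}\label{eq:quadg}
|V(x,s)-(f(x+s)-f(x))|\le(\delta_g+\nu R_0/24)\|s\| .
\end{equation}

The procedure $\Esc_\ell(x,v)$, defined for $0\le\ell\le m-1$, looks for a step that would be good if the gradient at $x$ were $v$. It either returns a step or \emph{halts} the entire computation with an output.

\paragraph{The procedure $\Esc_0(x,v)$.}
Let $s$ minimize $q(s)=v^Ts+\frac12s^T(H(x)+(\theta_0+\mu)I)s$ over $\|s\|\le R_0$. Return $s$ if $q(s)\le-\frac\nu2R_0^2$. Otherwise halt and output $x+s$.

\medskip
Higher levels use the search below. Its inputs are a point $x$, a rule $\hat v(\cdot)$ that estimates the gradient of a regularized objective, and a bound $E$ on the error of that rule.

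\medskip
\begin{algorithm}[H]
\caption{$\Tree_\ell(x,\hat v,E)$, for $1\le\ell\le m$}
Create the root $s=0$ and set $J=\lceil16E^2/(\nu R_{\ell-1})^2\rceil$\;
\While{some childless node $s$ has depth less than $2\beta^2$ and $\|s\|\le\frac34R_\ell$}{
$u_1\leftarrow0$\;
\For{$i=1,\dots,J$}{
$p_i\leftarrow\Esc_{\ell-1}(x+s,\hat v(s)+u_i)$, and make $s+p_i$ a child of $s$\;
$u_{i+1}\leftarrow$ the projection of $u_i+\frac\nu4p_i$ onto $B(0,E)$\;
}}
\Return the leaves\;
\end{algorithm}

\paragraph{The procedure $\Esc_\ell(x,v)$ for $1\le\ell\le m-1$.}
Run $\Tree_\ell$ at $x$ with $\hat v(s)=v+\Gamma(x,s)+\theta_{\ell-1}s$ and $E=\mu R_\ell$. Return a leaf that minimizes
\begin{equation}\label{eq:score}
v^Ts+\hat T(x,s)+\tfrac12(\theta_{\ell-1}-2\nu-\mu)\|s\|^2 .
\end{equation}

\paragraph{The main loop.}
Start at $x=x_0$. Run $\Tree_m$ at $x$ with $\hat v(s)=g(x+s)+\nu s$ and $E=\delta_g$. Choose a leaf $s$ that minimizes $V(x,s)$, replace $x$ by $x+s$, and repeat.

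\subsection{Bound on the number of queries}

\begin{prop}\label{prop:escape}
Let $0\le\ell\le m-1$. If $\Esc_\ell(x,v)$ returns $s$, then $\|s\|\le R_\ell$ and
\begin{equation}\label{eq:contract}
v^Ts+T(x,s)+\tfrac{\theta_\ell}2\|s\|^2\le-\tfrac\nu2R_\ell^2 .
\end{equation}
If it halts with output $y$, then $\nabla^2f(y)\succeq-\epsH I$ and $\|\nabla f(y)\|\le\|\nabla f(x)-v\|+2\epsH R_\ell$.
\end{prop}

The proof is by induction. The base case uses a standard fact, and the lemma after it supplies the induction step.

\begin{fact}[\cite{MS83}]\label{fact:tr}
If $s$ minimizes $v^Ts+\frac12s^TAs$ over $\|s\|\le R$, there is $\lambda\ge0$ with $(A+\lambda I)s=-v$, $A+\lambda I\succeq0$, and $\lambda(R-\|s\|)=0$.
\end{fact}

\begin{lemma}\label{lem:tree}
Assume Proposition~\ref{prop:escape} at level $\ell-1$. For a vector $w$, let
\[
F(s)=f(x+s)-f(x)-w^Ts+\tfrac{\theta_{\ell-1}}2\|s\|^2,
\]
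and suppose that $\|\hat v-\nabla F\|\le E$ on $B(0,R_\ell)$. Then all nodes of $\Tree_\ell(x,\hat v,E)$ lie in this ball. If the search returns, some leaf $s_*$ satisfies
\begin{equation}\label{eq:leaf}
F(s_*)\le-\tfrac\nu2R_\ell^2,\qquad\text{or else}\qquad F(s_*)\le0\ \text{ and }\ \|s_*\|>\tfrac34R_\ell .
\end{equation}
If it halts at $y$, then $\nabla^2f(y)\succeq-\epsH I$ and $\|\nabla f(y)\|\le\|w\|+\theta_{\ell-1}R_\ell+2E+2\epsH R_{\ell-1}$.
\end{lemma}

\begin{proof}
Write $R=R_{\ell-1}$. The nodes lie in the ball because $R\le R_\ell/4$. At an expanded node $s$, put $e=\nabla F(s)-\hat v(s)$. The claim about halting follows from
\[
\nabla f(x+s)-(\hat v(s)+u_i)=w-\theta_{\ell-1}s+e-u_i .
\]
Suppose now that no call halts. By~\eqref{eq:contract},
\[
F(s+p_i)-F(s)=\nabla F(s)^Tp_i+T(x+s,p_i)+\tfrac{\theta_{\ell-1}}2\|p_i\|^2\le(e-u_i)^Tp_i-\tfrac\nu2R^2 .
\]
Call child $i$ good if $F(s+p_i)\le F(s)-\frac\nu4R^2$. If it is not good, then $(e-u_i)^Tp_i>\frac\nu4R^2$. Since $e\in B(0,E)$, this gives
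\[
\|e-u_{i+1}\|^2\le\|e-u_i-\tfrac\nu4p_i\|^2<\|e-u_i\|^2-\tfrac1{16}\nu^2R^2 .
\]
As $\|e-u_1\|\le E$, this cannot hold for all $J$ children. So every expanded node has a good child. Follow good children from the root to a leaf $s_*$. Then $F(s_*)\le0$. Either $\|s_*\|>\frac34R_\ell$, or $s_*$ has depth at least $2\beta^2$ and $F(s_*)\le-\frac\nu2\beta^2R^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Let $\ell=0$. The matrix $H(x)$ is within $\mu$ of $\nabla^2f$ on $B(x,R_0)$. Hence the left side of~\eqref{eq:contract} is at most $q(s)$, which settles the case of a returned step. The multiplier of Fact~\ref{fact:tr} satisfies $q(s)\le-\lambda R_0^2/2$, so halting implies $\lambda<\nu$. By~\eqref{eq:budget},
\[
\nabla^2f(x+s)\succeq H(x)-\mu I\succeq-(\theta_0+2\mu+\nu)I=-\epsH I .
\]
Also $v+H(x)s=-(\theta_0+\mu+\lambda)s$ and $\|\nabla f(x+s)-\nabla f(x)-H(x)s\|\le\mu R_0$. Thus $\|\nabla f(x+s)\|\le\|\nabla f(x)-v\|+\epsH R_0$.

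For $\ell\ge1$, apply Lemma~\ref{lem:tree} with $w=\nabla f(x)-v$. Its hypothesis holds by~\eqref{eq:quadH}. The bound on halting follows because $\theta_{\ell-1}+2\mu\le\epsH$ and $2R_{\ell-1}\le R_\ell$. If the search returns, \eqref{eq:quadH} shows that the score~\eqref{eq:score} lies between $F(s)-(\nu+\mu)\|s\|^2$ and $F(s)-\nu\|s\|^2$. By~\eqref{eq:leaf}, the selected leaf therefore satisfies
\[
F(s)-(\nu+\mu)\|s\|^2\le F(s_*)-\nu\|s_*\|^2\le-\tfrac\nu2R_\ell^2 .
\]
This is~\eqref{eq:contract}, since $\theta_\ell=\theta_{\ell-1}-2(\nu+\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:tree} to the main loop with $w=0$. Any output has $\nabla^2f\succeq-\epsH I$ and gradient norm at most $\nu R_m+2\delta_g+2\epsH R_m/\beta\le15\delta_g$. It therefore satisfies~\eqref{eq:goal}.

If the search returns, \eqref{eq:leaf} gives
\begin{equation}\label{eq:topleaf}
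f(x+s_*)-f(x)=F(s_*)-\tfrac\nu2\|s_*\|^2\le-\tfrac9{32}\nu R_m^2 .
\end{equation}
By~\eqref{eq:quadg}, the selected leaf decreases $f$ by at least
\[
\tfrac9{32}\nu R_m^2-2\delta_gR_m-\tfrac1{12}\nu R_0R_m\ge\tfrac14\nu R_m^2-2\delta_gR_m=12\delta_g^2/\nu .
\]
Hence the main loop runs at most $1+\epsH\Delta/\delta_g^2$ times.

Every tree has $J=O(\beta^2)$, and so has $\exp(O(\beta^2\log\beta))$ nodes. Each node costs $O(\beta^m)$ queries and at most one call at the next lower level. With $m$ levels, one pass of the main loop uses $\exp(O(\beta^2\log\beta))$ queries. Substituting $\beta=\Theta(\kappa^{1/m})$ completes the proof.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The oracle will always report a zero gradient. Its Hessians are built from nested projectors that rotate as the query point moves, each at its own length scale. After the algorithm has finished, we construct a bounded function that is consistent with all the answers.

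In this section $\eta\in(0,\frac12]$ is a small constant, $b$ is a large integer, and $a=\lceil2\log b\rceil$. Constants in $O(\cdot)$ depend only on $m$, while constants in $\lesssim$ depend on $m$ and $\eta$. \emph{No constant depends on the dimension or on the query points.} We take $b$ large in terms of $m$ and $\eta$, so that any quantity shown to be $\lesssim1/a$ is at most $\eta$.

\subsection{Reduction to a single scale}

\begin{prop}\label{prop:scale}
Let $X\subset\R^d=\R^n\otimes\R^{n'}$ be a nonempty set of at most $e^b$ points. Let $\rho>0$ and $R=a^{13}\sqrt b\,\rho$. Let $u:\R^d\to\R^{n'}$ be $C^3$, with $\|u\|\le1$ and $\|D^ku\|=O(R^{-k})$ for $k=1,2,3$. Suppose that projectors $Q_x\preceq P_x$, $x\in X$, satisfy
\[
\|P_x-I\otimes u(x)u(x)^T\|\le\eta,\qquad \|Q_xQ_y\|\le b^{-2}\ \text{ whenever }\|x-y\|\ge\rho .
\]
Then there is a $C^3$ function $F$ with $|F|\lesssim R^2$, $\|\nabla F\|\lesssim R$, $\|\nabla^2F\|\lesssim1$, $\|D^3F\|\lesssim1/\rho$, and
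\begin{equation}\label{eq:sandwich}
-P_x+O(\eta)\preceq\nabla^2F(x)\preceq-Q_x+O(\sqrt\eta)\qquad\text{for all }x\in X .
\end{equation}
\end{prop}

The bounds~\eqref{eq:sandwich} telescope along a chain of projectors, so curvature accumulates while the uncertainty does not. The factor $\sqrt b$ between $\rho$ and $R$ determines the exponent. We deduce the lower bound first and prove the proposition in Section~\ref{sec:scaleproof}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $b=\lceil\kappa^{2/m}/\log^{29}\kappa\rceil+1$, $N=\lfloor e^b\rfloor$, and $\sigma_\ell=(a^{14}\sqrt b)^\ell$. Then $\sigma_m=o(\kappa)$ as $\kappa\to\infty$. We work in $\R^d=\R^{n_0}\otimes(\R^N)^{\otimes m}$, where $n_0=N^{m+1}+1$. Let points $x_1,\dots,x_N$ arrive one at a time.

\emph{Step 1: the projectors.}
For a standard Gaussian vector $\omega\in\R^d$, regard $\varphi_\sigma(x)=e^{\mathrm i\,\omega^Tx/\sigma}$ as an element of $L^2$ with its real inner product. Then
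\begin{equation}\label{eq:kernel}
\ip{\varphi_\sigma(x)}{\varphi_\sigma(y)}=e^{-\|x-y\|^2/(2\sigma^2)},\qquad \|D^k\varphi_\sigma\|=O(\sigma^{-k})\quad(k\le3).
\end{equation}
For $0\le\ell<m$, apply Gram--Schmidt to $\varphi_{\sigma_\ell}(x_1),\dots,\varphi_{\sigma_\ell}(x_N)$, recording a zero vector when no new direction appears. Let $w_\ell(x)\in\R^N$ list the inner products of $\varphi_{\sigma_\ell}(x)$ with the resulting vectors. The map $w_\ell$ has norm at most one and inherits the derivative bounds in~\eqref{eq:kernel}. On the points $x_t$, it has the same inner products as $\varphi_{\sigma_\ell}$. Moreover, $w_\ell(x_t)$ depends only on $x_1,\dots,x_t$, because its later coordinates vanish.

Put $u_\ell=w_\ell\otimes\dots\otimes w_{m-1}$ and $u_m=1$. With $I$ acting on the remaining tensor factors, define
\[
P_{\ell,t}=I\otimes u_\ell(x_t)u_\ell(x_t)^T,\qquad \Sigma_t=\sum_{\ell=0}^{m-1}P_{\ell,t}.
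\]
Then $P_{0,t}\preceq\dots\preceq P_{m,t}=I$ are projectors. The matrix $\Sigma_t$ is known when $x_t$ arrives, and it is the same for repeated points.

\emph{Step 2: the function.}
For $1\le\ell\le m$, let $F_\ell$ be given by Proposition~\ref{prop:scale} with $u=u_\ell$, projectors $P_{\ell-1,t}\preceq P_{\ell,t}$, $\rho=a\sigma_{\ell-1}$, and $R=\sigma_\ell$. The separation hypothesis holds by~\eqref{eq:kernel}, since $e^{-a^2/2}\le b^{-2}$.

One more unit of curvature can be hidden in a direction that was never queried. The conditions $(e^T\otimes I)x_t=0$, $t\le N$, are $N^{m+1}$ linear equations in $e\in\R^{n_0}$. Let $e$ be a unit solution and write $y(x)=(e^T\otimes I)x$. Fix a smooth compactly supported $\chi$ with $\chi(0)=1$, and set
\[
F_0(x)=-\tfrac12\chi(\|y(x)\|^2)\,\ip{y(x)}{u_0(x)}^2 .
\]
This function and its first three derivatives are $O(1)$. Its Hessian at $x_t$ is $-v_tv_t^T$, where $v_t=e\otimes u_0(x_t)$ is a unit vector in the range of $P_{0,t}$.

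Let $F=F_0+\dots+F_m$. Then $|F|\lesssim\sigma_m^2$, $\|\nabla F\|\lesssim\sigma_m$, and $\|\nabla^2F\|,\|D^3F\|\le c_1$ for a constant $c_1=c_1(m,\eta)$. Summing~\eqref{eq:sandwich} gives
\[
-\Sigma_t-I-\varepsilon I\preceq\nabla^2F(x_t)\preceq-\Sigma_t-v_tv_t^T+\varepsilon I,
\]
where $\varepsilon=c_2(m)\sqrt\eta$. Since $v_t^T\Sigma_tv_t=m$, we conclude that
\begin{equation}\label{eq:final}
\|\nabla^2F(x_t)+\Sigma_t+\tfrac12I\|\le\tfrac12+\varepsilon,\qquad \lambda_{\min}(\nabla^2F(x_t))\le-(m+1)+\varepsilon .
\end{equation}

\emph{Step 3: the instance.}
Fix $\eta$ so that $(m+1-\varepsilon)/(1+2\varepsilon)>\gamma$. Put $\alpha=2\delta_H/(1+2\varepsilon)$ and $s=c_1\alpha/M$. These numbers do not depend on the points. Run the algorithm, write its $t$th query as $sx_t$, and answer
\[
g=0,\qquad H=-\alpha(\Sigma_t+\tfrac12I).
\]
Count the output as one more query, and repeat it until there are $N$ points. Now let $f(x)=\alpha s^2F(x/s)$. At unqueried points, set $g=0$ and $H=\nabla^2f$.

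The Hessian of $f$ is $M$-Lipschitz, and its norm is at most $c_1\alpha\le L$ for a suitable $C$. Since $\alpha\le\epsH/\gamma$ and $\sigma_m=o(\kappa)$,
\[
\|\nabla f\|\lesssim\alpha^2\sigma_m/M=o(\delta_g),\qquad |f|\lesssim\alpha^3\sigma_m^2/M^2=o(\delta_g^2/\epsH).
\]
Together with the first bound in~\eqref{eq:final}, this shows that $(f,g,H)$ is an instance when $\kappa$ is large. The second bound gives $\lambda_{\min}(\nabla^2f(sx_t))<-2\gamma\delta_H=-\epsH$ for every $t$.
\end{proof}

\subsection{Three constructions}

The first lemma gives a bounded function that is nearly concave. At each of many prescribed points, its Hessian is $-I$ up to a term of small trace.

\begin{lemma}\label{lem:flat}
Let $Y$ be a nonempty set of at most $e^p$ points in a Hilbert space $\cH$, where $p\ge1$, and let $\tau>0$. There is a smooth $G:\cH\to\R$ with
\[
|G|\lesssim p\tau^2,\qquad\|\nabla G\|\lesssim\sqrt p\,\tau,\qquad -I\preceq\nabla^2G\preceq6\eta I,\qquad\|D^3G\|\lesssim1/\tau,
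\]
such that $\tr(I+\nabla^2G(y))\lesssim p$ for all $y\in Y$.
\end{lemma}

\begin{proof}
By scaling, assume $\tau=1$. For a probability vector $\pi$ on $Y$, write $\bar y=\sum_y\pi_yy$. Define
\[
\Phi(x)=\max_\pi\Big\{\ip x{\bar y}-\frac{1-\eta}2\|\bar y\|^2-\frac\eta2\sum_y\pi_y\|y\|^2\Big\}.
\]
This is the conjugate of a $(1-\eta)$-strongly convex function of $\bar y$. So $\Phi$ is convex, and its gradient is the maximizing $\bar y$, which is $(1-\eta)^{-1}$-Lipschitz in $x$. The function $\Phi$ depends only on the projection of $x$ onto the span of $Y$. Let $\xi$ be a standard Gaussian vector in that span, and set
\[
G_0(x)=\E\,\Phi(x+\xi)-\tfrac12\|x\|^2 .
\]
Then $G_0$ is smooth and $-I\preceq\nabla^2G_0\preceq2\eta I$. Gaussian integration by parts gives $D^3G_0(x)[v,v,v]=\E[\ip\xi v\ip v{\nabla^2\Phi(x+\xi)v}]$, so $\|D^3G_0\|=O(1)$.

Fix $x$. Completing squares and using $\E\ip\xi x=0$, we have
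\begin{equation}\label{eq:G0}
G_0(x)=\E\max_\pi\Big\{\ip\xi{\bar y-x}-\frac{1-\eta}2\|\bar y-x\|^2-\frac\eta2S\Big\},\qquad S=\sum_y\pi_y\|y-x\|^2 .
\end{equation}
From now on, $\bar y$ and $S$ are evaluated at the maximizer. Let $W=\max_{y\in Y}\{\ip\xi{y-x}-\frac\eta4\|y-x\|^2\}$. The Gaussian moment generating function gives $\E e^{\eta W/2}\le|Y|$, so $\E W\le K:=2p/\eta$. Also $\ip\xi{\bar y-x}\le W+\frac\eta4S$. Substituting into~\eqref{eq:G0} yields
\begin{equation}\label{eq:energy}
G_0(x)+\tfrac\eta4\E S+\tfrac14\E\|\bar y-x\|^2\le K .
\end{equation}
Since $\nabla G_0(x)=\E(\bar y-x)$, we obtain $G_0\le K$ and $\|\nabla G_0\|^2\le4(K-G_0)$. If $x\in Y$, a point mass at $x$ in~\eqref{eq:G0} shows that $G_0(x)\ge0$. Integration by parts and~\eqref{eq:energy} then give
\[
\tr(I+\nabla^2G_0(x))=\E\ip\xi{\bar y-x}\le\E W+\tfrac\eta4\E S\le2K .
\]

It remains to truncate $G_0$ from below. Choose a smooth convex $\zeta$, depending only on $\eta$, that equals $t$ for $t\ge-1$, is constant near $-\infty$, and satisfies $(1-t)\zeta''(t)\le\eta$. Such a function exists because $\int_{-\infty}^{-1}dt/(1-t)$ diverges. Let $G=K\zeta(G_0/K)$, which agrees with $G_0$ near $Y$. Then
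\[
\nabla^2G=\zeta'\,\nabla^2G_0+K^{-1}\zeta''\,\nabla G_0\otimes\nabla G_0 .
\]
Here $0\le\zeta'\le1$, and the last term lies between $0$ and $4\eta I$. Wherever $\zeta'(G_0/K)\ne0$, we have $|G_0|\lesssim K$ and $\|\nabla G_0\|\lesssim\sqrt K$. The other bounds follow from the chain rule.
\end{proof}

The second lemma replaces $I$ by a rotating projector. It is important that this costs no factor depending on the number of points.

\begin{lemma}\label{lem:nash}
For $u$ as in Proposition~\ref{prop:scale}, there is a $C^3$ map $\phi$ from $\R^d$ to a real Hilbert space such that $\|D^k\phi\|\lesssim R^{1-k}$ for $k=1,2,3$, and
\[
D\phi(x)^*D\phi(x)=I\otimes u(x)u(x)^T+O(\eta^2).
\]
\end{lemma}

\begin{proof}
Use the complex square-integrable functions of $(\omega,z)\in\R^n\times\R^{n'}$ with the real inner product. The measure is standard Gaussian in $\omega$ and Lebesgue in $z$. Let $r=\eta^2R$, let $q$ be the density of $\mathcal N(0,\eta^2I)$, and define
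\[
\phi(x)(\omega,z)=r\sqrt{q(z-u(x))}\;\exp\big(\mathrm i\ip{\omega\otimes z}x/r\big).
\]
Under the probability density $|\phi(x)|^2/r^2$, the vectors $\omega$ and $\xi=(z-u(x))/\eta$ are independent standard Gaussians. Let primes denote derivatives in $x$ along a unit vector $v$. Then
\[
\phi'=\Theta_1\phi,\qquad\phi''=(\Theta_2+\Theta_1^2)\phi,\qquad\phi'''=(\Theta_3+3\Theta_1\Theta_2+\Theta_1^3)\phi,
\]
where
\[
\Theta_1=\frac{\ip\xi{u'}}{2\eta}+\frac{\mathrm i\ip{\omega\otimes z}v}r,\qquad
\Theta_2=\frac{\ip\xi{u''}}{2\eta}-\frac{\|u'\|^2}{2\eta^2},\qquad
\Theta_3=\frac{\ip\xi{u'''}}{2\eta}-\frac{3\ip{u'}{u''}}{2\eta^2}.
\]
The Gaussian decay justifies these differentiations in $L^2$. Since $\E zz^T=uu^T+\eta^2I$,
\[
\|\phi'\|^2=r^2\E|\Theta_1|^2=v^T(I\otimes uu^T)v+\eta^2+\frac{r^2\|u'\|^2}{4\eta^2},
\]
and the last term is $O(\eta^2)$. Each $\Theta_k$ is a polynomial of degree at most two in $(\omega,\xi)$, with $L^2$ norm $\lesssim R^{-k}$. For Gaussian polynomials of degree at most two, the $L^6$ norm is at most an absolute constant times the $L^2$ norm~\cite[Chapter~5]{Jan97}. H\"older's inequality and polarization give the derivative bounds.
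\end{proof}

The third lemma joins local corrections. Its loss depends only on the \emph{local} number of centers.

\begin{lemma}\label{lem:glue}
Let $p\ge4$ be an integer. Let $Z\subset\R^d$ be finite, with at most $e^p$ points in any ball of radius $r$. There are $C^3$ functions $\lambda_z\ge0$, $z\in Z$, vanishing outside $B(z,r)$, with these properties.
\begin{enumerate}
\item[(i)] $\sum_z\lambda_z\le1$, with equality within distance $r/p$ of $Z$. Also $\sum_z\|D^k\lambda_z(x)\|=O((p/r)^k)$ for all $x$ and $k\le3$.
\item[(ii)] Let $C^3$ functions $h_z$ satisfy $\|\nabla h_z\|\lesssim r/p^3$, $\|\nabla^2h_z\|\lesssim1$, and $\|D^3h_z\|\lesssim\Lambda$. Then $h=\sum_z\lambda_z\cdot(h_z-h_z(z))$ satisfies
\[
|h|\lesssim r^2,\quad\|\nabla h\|\lesssim r,\quad\Big\|\nabla^2h-\sum_z\lambda_z\nabla^2h_z\Big\|\lesssim\frac1p,\quad\|D^3h\|\lesssim\Lambda+\frac pr .
\]
\end{enumerate}
\end{lemma}

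\begin{proof}
Let $\omega_z(x)=(1-\|x-z\|^2/r^2)_+^p$ and $S=\sum_z\omega_z$. Differentiation gives $\|D^k\omega_z\|=O((p/r)^k\omega_z^{1-3/p})$ for $k\le3$. At most $e^p$ terms are nonzero at any point, so H\"older's inequality gives
\[
\sum_z\omega_z^{1-3/p}\le e^3S^{1-3/p}\le e^3(1+S).
\]
Fix a smooth $\psi\ge0$ on $[0,\infty)$ with $t\psi(t)\le1$, and with equality for $t\ge\frac12$. Put $\lambda_z=\omega_z\psi(S)$. Since $|\psi^{(j)}(t)|=O((1+t)^{-1-j})$, the chain rule gives $\|D^k(\psi\circ S)\|=O((p/r)^k/(1+S))$. The product rule now gives the derivative bound in~(i). Within distance $r/p$ of $Z$, we have $S\ge(1-p^{-2})^p\ge\frac12$, so the weights sum to one. Part~(ii) follows from~(i) and the product rule, because $|h_z-h_z(z)|\lesssim r^2/p^3$ on $B(z,r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scale}}\label{sec:scaleproof}

We start with a function whose Hessian is $-P_x$ plus a term of trace $\lesssim b$. We then remove that term on the range of $Q_x$. Locally, only $\lesssim b$ separated points need this correction, so it costs only powers of $a$. The count comes from the following claim.

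\begin{claim}\label{cl:count}
Let $\vartheta>0$, $C\succeq0$, and $\tr C\le\vartheta b^2/2$. Suppose that $k$ points $x\in X$, at mutual distances at least $\rho$, satisfy $\|Q_xCQ_x\|\ge\vartheta$. Then $k\le2\tr C/\vartheta$.
\end{claim}

\begin{proof}
Choose unit vectors $v_1,\dots,v_k$ in the ranges of these projectors with $v_i^TCv_i\ge\vartheta$. Their pairwise inner products are at most $b^{-2}$ in absolute value, so $\|\sum_iv_iv_i^T\|\le1+kb^{-2}$. Hence $k\vartheta\le(1+kb^{-2})\tr C\le\tr C+k\vartheta/2$.
\end{proof}

We build functions $F^0,F^1,F^2$ and write $A^j_x=\nabla^2F^j(x)+P_x$ for $x\in X$. The intermediate scales are
\[
\tau_0=a^{12}\rho,\qquad r_1=a^{11}\rho,\qquad\tau_1=a^7\rho,\qquad r_2=a^6\rho .
\]

\paragraph{Step 1: the initial function.}
Take $\phi$ from Lemma~\ref{lem:nash}. Take $G$ from Lemma~\ref{lem:flat} with $Y=\phi(X)$, $p=b$, and $\tau=\tau_0$. Let $F^0=G\circ\phi$. Since $\sqrt b\,\tau_0=R/a$, the chain rule gives $|F^0|\lesssim R^2$, $\|\nabla F^0\|\lesssim R$, $\|D^3F^0\|\lesssim1/\tau_0$, and
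\[
\|\nabla^2F^0-D\phi^*\,\nabla^2G\,D\phi\|\lesssim1/a .
\]
Thus $\|\nabla^2F^0\|=O(1)$ and $\nabla^2F^0\preceq O(\eta)$. For $x\in X$, let
\[
C^0_x=D\phi(x)^*\big(I+\nabla^2G(\phi(x))\big)D\phi(x).
\]
This matrix is positive semidefinite, with norm $O(1)$ and trace $\lesssim b$. By Lemma~\ref{lem:nash}, $A^0_x=C^0_x+O(\eta)$. Over a distance $2r_1$, both $\nabla^2F^0$ and $P_x$ change by $O(\eta)$. So there is $c=O(1)$ with
\begin{equation}\label{eq:frozen0}
\|A^0_x-C^0_z\|\le c\eta\qquad\text{for }x,z\in X,\ \|x-z\|\le2r_1 .
\end{equation}

\paragraph{Step 2: the points that need correction.}
Call $x\in X$ \emph{bad} if $\|Q_xA^0_xQ_x\|>(c+1)\eta$. Let $Z$ be a maximal set of bad points at mutual distances at least $\rho$. Every bad point is within $\rho$ of $Z$.

Consider a ball of radius $r_1$ containing some $z\in Z$. By~\eqref{eq:frozen0}, each $x\in Z$ in this ball has $\|Q_xC^0_zQ_x\|\ge\eta$. Claim~\ref{cl:count} shows that the number of such points is $\lesssim b$, and hence at most $b^2\le e^a$. Lemma~\ref{lem:glue} therefore applies to $Z$ with $p=a$, at both radii $r_1$ and $r_2$.

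\paragraph{Step 3: reducing the trace.}
For $z\in Z$, let $U_z=(C^0_z)^{1/2}$. Take $G_z$ from Lemma~\ref{lem:flat} with $Y=U_z(Z\cap B(z,r_1))$, $p=a$, and $\tau=\tau_1$. Let $h_z(x)=G_z(U_zx)$. Then $\|\nabla h_z\|\lesssim\sqrt a\,\tau_1\le r_1/a^3$, $\|D^3h_z\|\lesssim1/\tau_1$, and $\nabla^2h_z\preceq O(\eta)$. The matrix
\[
C^0_z+\nabla^2h_z(x)=U_z\big(I+\nabla^2G_z(U_zx)\big)U_z
\]
is positive semidefinite with norm $O(1)$ for all $x$. Its trace is $\lesssim a$ for $x\in Z\cap B(z,r_1)$.

Join these functions at radius $r_1$ by Lemma~\ref{lem:glue}, and add the result to $F^0$ to obtain $F^1$. Then $\|D^3F^1\|\lesssim1/\tau_1$ and $A^1_x\preceq A^0_x+O(\eta)$. By~\eqref{eq:frozen0},
\begin{equation}\label{eq:mix}
A^1_x=\Big(1-\sum_z\lambda_z(x)\Big)A^0_x+\sum_z\lambda_z(x)\big(C^0_z+\nabla^2h_z(x)\big)+O(\eta).
\end{equation}
It follows that $A^1_x\succeq O(\eta)$ on $X$. At a point $z\in Z$, the weights sum to one. So $A^1_z=C^1_z+O(\eta)$ for some $C^1_z\succeq0$ of norm $O(1)$ and trace $\lesssim a$. Since $r_2=\tau_1/a$,
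\begin{equation}\label{eq:frozen1}
A^1_x=C^1_z+O(\eta)\qquad\text{for }x\in X,\ z\in Z,\ \|x-z\|\le r_2 .
\end{equation}

\paragraph{Step 4: removing the remaining directions.}
Fix $z\in Z$ and write $C^1_z=\sum_ic_ie_ie_i^T$ with the $e_i$ orthonormal. Let $X_i=\{x\in X:\|Q_xe_i\|\ge1/a\}$. Claim~\ref{cl:count}, with $C=e_ie_i^T$, shows that $X_i$ is covered by at most $2a^2$ balls of radius $\rho$. So $\{e_i^Tx:x\in X_i\}$ is covered by at most $2a^2$ intervals of length $2\rho$.

Choose a smooth $\chi_i:\R\to[0,1]$ that equals one on these intervals, vanishes at distance $\rho$ or more from them, and has $|\chi_i'|=O(1/\rho)$. Let $\psi_i''=\chi_i$ and $\psi_i'(0)=0$, so that $|\psi_i'|\le8a^2\rho$. Define
\[
\tilde h_z(x)=-\sum_ic_i\psi_i(e_i^Tx).
\]
Then $\|\nabla\tilde h_z\|\lesssim a^3\rho=r_2/a^3$, $\|D^3\tilde h_z\|\lesssim1/\rho$, and $-C^1_z\preceq\nabla^2\tilde h_z\preceq0$. For $x\in X$,
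\begin{equation}\label{eq:killed}
\big\|Q_x\big(C^1_z+\nabla^2\tilde h_z(x)\big)Q_x\big\|\le\sum_ic_i\big(1-\chi_i(e_i^Tx)\big)\|Q_xe_i\|^2\le\frac{\tr C^1_z}{a^2}\lesssim\frac1a .
\end{equation}
Join the $\tilde h_z$ at radius $r_2$, and add the result to $F^1$ to obtain $F=F^2$. This function has the four global bounds in the proposition.

By~\eqref{eq:frozen1}, identity~\eqref{eq:mix} holds with all superscripts increased by one, with $\tilde h_z$ in place of $h_z$, and with the new weights. Consequently,
\begin{equation}\label{eq:A2}
O(\eta)\preceq A^2_x\preceq A^0_x+O(\eta)\preceq P_x+O(\eta).
\end{equation}
Moreover, $\|Q_xA^2_xQ_x\|=O(\eta)$ for every $x\in X$. If $x$ is not bad, this follows from~\eqref{eq:A2}. If $x$ is bad, it lies within $\rho\le r_2/a$ of $Z$. The weights then sum to one, and~\eqref{eq:killed} applies.

\paragraph{Step 5: conclusion.}
The first inequality in~\eqref{eq:A2} is the lower bound in~\eqref{eq:sandwich}. Adding a multiple of $I$ of size $O(\eta)$ to $A^2_x$ gives a matrix $\tilde A\succeq0$ of norm $O(1)$. Hence $\|\tilde AQ_x\|\le\|\tilde A\|^{1/2}\|Q_x\tilde AQ_x\|^{1/2}=O(\sqrt\eta)$. Using~\eqref{eq:A2} and $Q_x\preceq P_x$, we get
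\[
A^2_x=(I-Q_x)A^2_x(I-Q_x)+O(\sqrt\eta)\preceq P_x-Q_x+O(\sqrt\eta).
\]
This is the upper bound in~\eqref{eq:sandwich}. \qed

\subsection{Polynomial dimension}\label{sec:dim}

Gram--Schmidt needs a coordinate for every query. The next lemma needs far fewer, at the price of a wider gap between scales.

\begin{lemma}\label{lem:hash}
Let $N\le e^b$ and $\rho>0$. There is a randomized rule that assigns a unit vector $w_t\in\R^{b^{15}}$ to each of $x_1,\dots,x_N$ on arrival, with equal vectors for equal points, and has the following property. Even if each point depends on all earlier random choices, with probability at least $1-2e^{-b}$ we have, for all $s,t$,
\[
|w_s^Tw_t|\le b^{-2}\ \text{ if }\|x_s-x_t\|\ge\rho,\qquad \|w_s-w_t\|^2\le4/b\ \text{ if }\|x_s-x_t\|\le\rho b^{-4}.
\]
\end{lemma}

\begin{proof}
Fix unit vectors $c_1,\dots,c_N\in\R^{b^6}$ with $|c_i^Tc_j|\le b^{-2}$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $\varphi=\varphi_{\rho/3}$ be as in~\eqref{eq:kernel}, and put $\pi(x,y)=1-\ip{\varphi(x)}{\varphi(y)}$. Let $k=b^9$.

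After $x_j$ arrives, draw independent exponential variables $r_{j1},\dots,r_{jk}$ of mean $1/(6b)$. The $i$th \emph{label} of $x_t$ is the least $j$ with $\pi(x_t,x_j)\le r_{ji}$. It is at most $t$. Let $w_t$ be $k^{-1/2}$ times the concatenation of the vectors $c_j$ indexed by the $k$ labels of $x_t$.

With probability at least $1-Nke^{-3b}\ge1-e^{-b}$, all $r_{ji}\le\frac12$. A point with label $j$ is then at distance less than $\rho/2$ from $x_j$. Two points at distance at least $\rho$ therefore differ in every label, which proves the first bound.

For the second bound, let $\delta=b^{-3}$. A \emph{predictor} is a list of at most $b^6$ pairs $(j,\varsigma)\in\{1,\dots,N\}\times\{\pm1\}$. There are at most $\exp(2b^7)$ predictors. The $j$th prediction is $\hat\pi_j=1-\ip{v_j}{\varphi(x_j)}$, where $v_j$ is the sum of $\delta\varsigma\varphi(x_{j'})$ over the listed pairs $(j',\varsigma)$ with $j'\le j$. It is determined before the $r_{ji}$ are drawn.

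For every $x$, some predictor has $|\hat\pi_j-\pi(x,x_j)|\le\delta$ for all $j$. To see this, start from $v=0$ and scan $j=1,\dots,N$. While $|\ip{\varphi(x)-v}{\varphi(x_j)}|>\delta$, list $(j,\varsigma)$, with $\varsigma$ the sign of this inner product, and add $\delta\varsigma\varphi(x_j)$ to $v$. Each update lowers $\|\varphi(x)-v\|^2$ by at least $\delta^2$, so there are at most $b^6$ updates.

Fix a predictor. Say that index $i$ is \emph{decided} at the first $j$ with $r_{ji}\ge\hat\pi_j-2\delta$, and is \emph{unsafe} if also $r_{ji}<\hat\pi_j+2\delta$ there. Given the past and that $i$ is decided at $j$, it is unsafe with probability at most $24b^{-2}$, by memorylessness. Hence
\[
2^{\#\text{unsafe}}\,(1+24b^{-2})^{\#\text{undecided}}
\]
is a supermartingale in $j$. More than $k/b$ indices are therefore unsafe with probability at most $2^{-b^8}e^{24b^7}$. By a union bound, with probability at least $1-e^{-b}$ this happens for no predictor.

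Now let $\|x_s-x_t\|\le\rho b^{-4}$, so that $\|\varphi(x_s)-\varphi(x_t)\|\le3b^{-4}\le\delta$. The predictor for $x_t$ is accurate to $2\delta$ for both points. Every index is decided by time $t$, and the two labels agree at each index that is not unsafe. Thus $\|w_s-w_t\|^2\le4/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $b=\lfloor\min\{d,\kappa\}^{1/(15(m+1))}\rfloor$ and $N=\lfloor e^b\rfloor$. Then $N$ exceeds the query budget by at least one. By ignoring extra coordinates, we may work in $(\R^{b^{15}})^{\otimes(m+1)}$.

For $0\le\ell\le m$, run Lemma~\ref{lem:hash} with $\rho=b^{6\ell}$ to obtain vectors $w_{\ell,t}$. Set
\[
u_{\ell,t}=w_{\ell,t}\otimes\dots\otimes w_{m,t},\qquad P_{\ell,t}=I\otimes u_{\ell,t}u_{\ell,t}^T,\qquad P_{m+1,t}=I,\qquad\Sigma_t=\sum_{\ell=0}^mP_{\ell,t}.
\]
Answer the queries as in Step~3 of part~(a). Fix an outcome of the random choices for which all $m+1$ applications of the lemma succeed.

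For $1\le\ell\le m$, take the weights of Lemma~\ref{lem:glue} on the set of all the points, with $p=b$ and $r=b^{6\ell-4}$. Let $u(x)$ be the corresponding weighted sum of the vectors $u_{\ell,t}$. Then $\|u\|\le1$, $\|D^ku\|=O(b^{-(6\ell-5)k})$, and $\|u(x_t)-u_{\ell,t}\|=O(b^{-1/2})$. For $\ell=m+1$, take $u=1$. Proposition~\ref{prop:scale} applies to $P_{\ell-1,t}\preceq P_{\ell,t}$ with $\rho=b^{6\ell-6}$, because then $R\le b^{6\ell-5}$.

Let $F$ be the sum of these $m+1$ functions. It satisfies~\eqref{eq:final}, since $\Sigma_t$ now has the eigenvalue $m+1$. Its global bounds are those of part~(a), with $b^{6m+1}=o(\kappa)$ in place of $\sigma_m$. Step~3 of part~(a) finishes the proof.
\end{proof}

\section{Comparison with previous results}\label{sec:compare}

Write $\bar\epsilon_g,\bar\epsilon_H$ for the tolerances of~\cite{LW23}. The oracle of that paper admits every instance with $\delta_g=\bar\epsilon_g/3$ and $\delta_H=2\bar\epsilon_H/9$, so Theorem~\ref{thm:lower} applies to it directly. With exact eigenvalue computations, the method of~\cite{LW23} certifies curvature at least $-\frac{11}9\bar\epsilon_H$. This corresponds to $\gamma=11/4$, and a deterministic method needs $\exp(\tilde\Omega(\kappa))$ queries to do the same. With approximate eigenvalues the guarantee is $-\frac43\bar\epsilon_H$, so $\gamma=3$ and the lower bound is $\exp(\tilde\Omega(\kappa^{2/3}))$.

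The deterministic method of~\cite{YXR21} requires $\delta_g=O(\epsH^2/M)$. Theorem~\ref{thm:lower} shows that, for fixed $\gamma$, no deterministic method of polynomial complexity can relax this requirement by more than a polylogarithmic factor.

The oracle of~\cite{LW23} also allows errors proportional to large gradients:
\begin{equation}\label{eq:rel}
\|g(x)-\nabla f(x)\|\le\max\{\delta_g,\tfrac13\|g(x)\|\}.
\end{equation}
The estimate~\eqref{eq:quadg} is then unavailable. For $m\ge2$, this costs at most one step of the staircase.

\begin{prop}\label{prop:rel}
Let $\gamma>m$, and replace the gradient condition in Assumption~\ref{as:oracle} by~\eqref{eq:rel}. There is $C=C(m,\gamma)$ such that, if $\kappa\ge C$ and $\epsg\ge C\delta_g$, a deterministic algorithm achieves~\eqref{eq:goal} within
\[
\big(1+(L+\epsH)\Delta/\delta_g^2\big)\exp\big(C\kappa^{2/m'}\log\kappa\big)
\]
queries. We may take $m'=m$ if $\Delta\le\delta_g^2/\epsH$. If $m\ge2$, we may take $m'=m-1$ for every $\Delta$.
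\end{prop}

\begin{proof}
Whenever the main iterate has $\|g(x)\|>3\delta_g$, take the step $-g(x)/L$. It gains at least $\|g(x)\|^2/(6L)\ge\delta_g^2/L$. At all other iterates, $\|g(x)-\nabla f(x)\|\le\delta_g$, and we proceed as follows.

For the first claim, run $\Tree_m$ with $\hat v(s)=g(x)+\Gamma(x,s)+\nu s$ and $E=\delta_g+\mu R_m$. Lemma~\ref{lem:tree} applies with $w=0$. The decrease in~\eqref{eq:topleaf} exceeds $\Delta$, so the search must halt.

For the second claim, redefine $\beta$ so that $\nu R_{m-1}=2\delta_g$, and take the step $s=\Esc_{m-1}(x,g(x))$. By~\eqref{eq:contract},
\[
f(x+s)-f(x)\le\delta_g\|s\|-\tfrac\nu2\|s\|^2-2\delta_g^2/\nu\le-\delta_g^2/\nu .
\]
In both cases, Lemma~\ref{lem:tree} and Proposition~\ref{prop:escape} show that the output has $\nabla^2f\succeq-\epsH I$ and $\|\nabla f\|\le C\delta_g$. The queries are counted as in the proof of Theorem~\ref{thm:upper}.
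\end{proof}

\section{Conclusion}

We have determined the exponent of the deterministic complexity of finding approximate second-order points from inexact gradients and Hessians. The logarithm of the complexity is $\tilde\Theta(\kappa^{2/\lfloor\gamma\rfloor})$ for every noninteger $\gamma>1$, whereas random signs give polynomial complexity. More accurate Hessians lower the exponent only in jumps, and no fixed value of $\gamma$ removes the need for randomness.

Three questions remain open. At an integer $\gamma\ge2$, our theorems place the exponent only between $2/\gamma$ and $2/(\gamma-1)$. Under the relative errors~\eqref{eq:rel} with a large initial gap, our bounds differ by one step for $\gamma>2$, and we give no upper bound for $\gamma\le2$. Finally, the sharp lower bound uses a dimension polynomial in the number of queries, and we do not know the exact exponent when the dimension is polynomial in $\kappa$.

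\end{document}
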